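# Optimal boundary control of steady Navier-Stokes flows with a free outflow beyond the small data regime

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Dirichlet boundary control of the steady Navier-Stokes equations in two- and three-dimensional Lipschitz domains, with the homogeneous Neumann (do-nothing) condition on the outflow boundary. Existence of optimal controls and optimality conditions were known for small inflow data and small controls. We prove that, if the normal to the outflow boundary is Lipschitz, the $H^1$ norm of every weak solution is bounded in terms of its vorticity and its Dirichlet datum. No such bound holds for general solenoidal fields. Consequently, with penalized or bounded controls, the vorticity minimization problem has a global solution for every viscosity and inflow datum for which a feasible pair exists. Such a pair exists for arbitrary data if the controls are unconstrained, the boundary is connected, and the domain ends with one sufficiently long straight pipe of simply connected section. For pure $L^2$ tracking we obtain the existence statement only in two dimensions, for an open dense set of targets. Finally, for both functionals and in both dimensions, every local minimizer has a unique Lagrange multiplier, even when the linearized state problem is singular. Here the controls are either unconstrained or range in a ball whose radius avoids a countable set.

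## 1 Introduction

Flow control problems in pipes and blood vessels are posed on truncated domains, and the artificial outlet usually carries the do-nothing condition [15]. This condition does not limit the kinetic energy entering through the outlet, so the usual energy estimate is lost. Steady problems with such boundaries can have several solutions, or none [19]. For this reason the associated optimal control problems (OCPs) have been analyzed for small data, whereas the flows that one wishes to regularize have large Reynolds number.

We study the OCP of Manzoni, Quarteroni and Salsa [21], in which a Dirichlet control acts on a part of the boundary in order to reduce either the vorticity or the $L^2$ distance from a target. Theorems 5.1 and 7.1 of [21] give an optimal control and a first order optimality system. They require a small inflow datum and a small ball of admissible controls, and the minimization is performed over a ball of states. We minimize over all weak solutions and obtain the following results.

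*(i)* If the normal to the outlet is Lipschitz, every weak solution $v$ with viscosity $\nu$ and Dirichlet datum $g$ satisfies
$$\|\nabla v\|_{L^2}\le C\left(\|g\|_{H^{1/2}_{00}}+\|\nabla\times v\|_{L^2}+\nu^{-1}\|\nabla\times v\|_{L^2}^2\right),$$
where $C$ depends only on the geometry (Theorem 3.4). Hence, with penalized or bounded controls, the vorticity problem is solvable *if and only if* its feasible set is nonempty (Theorem 5.1). For pure tracking the same holds in two dimensions, for an open dense set of targets in $L^2$.

*(ii)* With unconstrained controls, the feasible set is nonempty for any given viscosity and inflow datum if the boundary is connected and the outlet is the end of a sufficiently long straight pipe of simply connected section (Theorem 4.1).

*(iii)* For both functionals, the optimality system of [21] holds with a unique multiplier at every local minimizer. This is proved for unconstrained controls, and for balls of controls of all radii outside a countable set (Theorem 7.2). The data are arbitrary, and the linearized state problem need not be invertible.

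Let us describe the related literature. The pure Dirichlet case, where the energy estimate is available, was treated in [14]. With a do-nothing outlet, existence of optimal Dirichlet controls was proved in [13], also under a size restriction. A two-dimensional Neumann control problem with a state constraint is studied in [10]. One can recover the energy estimate by changing the outflow condition [4] or by passing to a variational inequality [17]; we keep the original condition. Minimizing over state-control pairs, and drawing compactness from the cost, is a classical approach to ill-posed state equations [9]. Vexler and Wagner [22] use it for unsteady planar flows with do-nothing boundaries, by choosing a stronger norm in the tracking term. Here the functionals of [21] are left unchanged. They are not coercive on the state space, and the missing bound has to be extracted from the equations.

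The proof of *(iii)* uses the standard duality between density of a range and unique continuation. For the Stokes system with bounded coefficients, unique continuation is due to Fabre and Lebeau [7]; see also [2]. Our coefficient is only in $H^1$, and we derive the required property from the $L^p$ Carleman estimates of Dehman, Ervedoza and Thabouti [6].

The paper is organized as follows. Section 2 sets up the problem. In Section 3 we prove the estimates for the state, and in Section 4 we construct feasible pairs for large data. Section 5 deals with existence of optimal controls. In Section 6 we show that the state-control pairs form a smooth manifold, and in Section 7 we deduce the optimality conditions. The cases left open are listed in the Conclusions.

## 2 Problem formulation

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain with outward normal $n$. Up to a set of surface measure zero, $\partial\Omega$ is the union of disjoint relatively open sets $\Gamma_{in},\Gamma_c,\Gamma_w,\Gamma_{out}$, of which the last three are nonempty. We set $\Gamma_1=\Gamma_{in}\cup\Gamma_c$. We assume that $\overline\Gamma_1\cap\overline\Gamma_{out}=\emptyset$, and that each component of $\partial\Omega$ meeting $\Gamma_c$ also meets $\Gamma_w$. Where stated, we also assume:

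**(H)** *There is a Lipschitz field $N$ on $\mathbb R^d$ such that $N=n$ a.e. on $\Gamma_{out}$.*

For instance, (H) holds for finitely many connected flat outlets with disjoint closures. It does not restrict the angles between outlet and wall.

The state system, with viscosity $\nu>0$, is
$$\begin{cases}-\nu\Delta v+(v\cdot\nabla)v+\nabla\pi=0,\quad \operatorname{div}v=0&\text{in }\Omega,\\ v=v_{in}\text{ on }\Gamma_{in},\quad v=u\text{ on }\Gamma_c,\quad v=0&\text{on }\Gamma_w,\\ \pi n-\nu\,\partial v/\partial n=0&\text{on }\Gamma_{out}.\end{cases}\tag{2.1}$$

We write $\|\cdot\|_p$ for the $L^p$ norm and $(\cdot,\cdot)$ for the $L^2$ product. Let
$$X=\{v\in H^1(\Omega)^d: v=0\text{ on }\Gamma_w\},\qquad \|v\|_X=\|\nabla v\|_2,$$
$$X_0=\{v\in X: v=0\text{ on }\Gamma_1\},\qquad Z=\{v\in X_0:\operatorname{div}v=0\}.$$
The space $\mathcal T_1=H^{1/2}_{00}(\Gamma_1)^d$ of traces of $X$ on $\Gamma_1$ carries the quotient norm of $X/X_0$, and $\langle\cdot,\cdot\rangle_{\Gamma_1}$ is its duality pairing.

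The control space $\mathcal U=H^1_0(\Gamma_c)^d$ is the completion of the Lipschitz fields with compact support in $\Gamma_c$ for the norm $\|u\|_{\mathcal U}=\|\nabla_\Gamma u\|_{L^2(\Gamma_c)}$. Extension by zero embeds $\mathcal U$ compactly in $\mathcal T_1$. The inflow datum belongs to $\mathcal T_{in}=\{g\in\mathcal T_1:g=0\text{ on }\Gamma_c\}$, and the full Dirichlet datum is $g=v_{in}+u$.

We adopt the saddle point formulation of [21]. Set $V=X\times L^2(\Omega)\times\mathcal T_1^*$ and
$$e(v,w)=\nu(\nabla v,\nabla w),\qquad b(v,q)=-(q,\operatorname{div}v),\qquad c(v,w,z)=\int_\Omega(v\cdot\nabla)w\cdot z\,dx.$$
A weak solution is a triple $y=(v,\pi,t)\in V$ such that, for all $(\varphi,\phi,\ell)\in V$,
$$\begin{cases}e(v,\varphi)+c(v,v,\varphi)+b(\varphi,\pi)+\langle t,\varphi\rangle_{\Gamma_1}=0,\\ b(v,\phi)=0,\\ \langle\ell,v-g\rangle_{\Gamma_1}=0.\end{cases}\tag{2.2}$$

The map $v\mapsto(\operatorname{div}v,v|_{\Gamma_1})$ sends $X$ onto $L^2(\Omega)\times\mathcal T_1$. Indeed, the divergence maps $H^1_0(\Omega)^d$ onto the functions of zero mean, and $X_0$ contains a field with nonzero flux. It follows that the Stokes operator $S:V\to V^*$, obtained from (2.2) by dropping $c$ and $g$, is a symmetric isomorphism (see [21, Sects. 3, 4]). It also follows that $v\in X$ is the velocity of a weak solution if and only if
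$$\operatorname{div}v=0,\qquad v|_{\Gamma_1}=g,\qquad e(v,\varphi)+c(v,v,\varphi)=0\quad\forall\varphi\in Z.\tag{2.3}$$
The pair $(\pi,t)$ is then determined by $v$ and depends continuously on it. We call such a $v$ a *flow with datum $g$*.

Since $X$ is compactly embedded in $L^4(\Omega)^d$ and
$$|c(v,w,z)|\le\|v\|_4\|\nabla w\|_2\|z\|_4,\tag{2.4}$$
freezing any one argument of $c$ gives a compact bilinear form on $X$. Moreover,
$$v_k\rightharpoonup v\text{ in }X\quad\Longrightarrow\quad c(v_k,v_k,\cdot)\to c(v,v,\cdot)\text{ in }X^*.\tag{2.5}$$

Given $\alpha,\beta,\tau\ge0$, $z_d\in L^2(\Omega)^d$ and $\varrho\in(0,\infty]$, let
$$J(v,u)=\frac\alpha2\|\nabla\times v\|_2^2+\frac\beta2\|v-z_d\|_2^2+\frac\tau2\|u\|_{\mathcal U}^2,\qquad \mathcal U_{ad}=\{u\in\mathcal U:\|u\|_{\mathcal U}\le\varrho\}.$$
The vorticity and tracking functionals of [21] correspond to $(\alpha,\beta)=(1,0)$ and $(0,1)$. Our OCP is
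$$J\to\min\quad\text{on}\quad\mathcal F=\{(v,u)\in X\times\mathcal U_{ad}: v\text{ is a flow with datum }v_{in}+u\}.\tag{2.6}$$

## 3 Analysis of the state problem

In this section $C$ denotes constants depending only on $\Omega$, on the partition of its boundary and, under (H), on $N$. We begin with three lemmas that do not involve the equations.

**Lemma 3.1.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that*
$$\|v\|_2\le\varepsilon\|v\|_X+C_\varepsilon\|\nabla\times v\|_2\qquad\text{for all solenoidal }v\in X.$$

*Proof.* Otherwise there are solenoidal $v_k\in X$ with $\|v_k\|_2=1$, $\|v_k\|_X\le1/\varepsilon$ and $\|\nabla\times v_k\|_2\to0$. A weak limit $v$ has $\|v\|_2=1$, zero curl and zero divergence. Take a ball $B$ centered on $\Gamma_w$ with $B\cap\partial\Omega\subset\Gamma_w$. The extension of $v$ by zero is in $H^1(\Omega\cup B)^d$ and still has zero curl and divergence, so it is harmonic. It vanishes on $B\setminus\overline\Omega$, hence everywhere, a contradiction. $\square$

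Consider the continuous symmetric bilinear form on $H^1(\Omega)^d$
$$m(a,h)=\int_\Omega\Big(\sum_{i,j}\partial_ia_j\,\partial_jh_i-\operatorname{div}a\,\operatorname{div}h\Big)dx.$$
Expanding the curl gives
$$(\nabla v,\nabla h)=(\nabla\times v,\nabla\times h)+m(v,h)\qquad\text{if }\operatorname{div}v=0.\tag{3.1}$$
For smooth $a$, the integrand of $m$ is the divergence of $(h\cdot\nabla)a-h\operatorname{div}a$. Therefore
$$m(a,h)=\int_{\partial\Omega}\big(n\cdot(h\cdot\nabla)a-(h\cdot n)\operatorname{div}a\big)\,d\sigma.\tag{3.2}$$
By density, $m(a,h)=0$ for all $a\in H^1(\Omega)^d$ and $h\in H^1_0(\Omega)^d$. Thus $m$ depends only on boundary values. The next lemma shows that, up to lower order terms, $m(w,w)$ can be computed by pairing $w$ with its tangential part.

**Lemma 3.2.** *Assume (H). For $w\in X_0$ let $w_T=w-(w\cdot N)N$. Then $w_T\in X_0$, $\|w_T\|_X\le C\|w\|_X$, $w_T\cdot n=0$ on $\partial\Omega$, and*
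$$|m(w,w)-2m(w,w_T)|\le C\|w\|_2\|w\|_X.$$

*Proof.* Only the last inequality needs proof. With $w_N=w-w_T$, symmetry gives
$$m(w,w)-2m(w,w_T)=m(w_N,w_N)-m(w_T,w_T).$$
Write $w_N=fN$ with $f=w\cdot N$, so that $\nabla w_N=N\otimes\nabla f+f\nabla N$. The quadratic form $\operatorname{tr}(A^2)-(\operatorname{tr}A)^2$ vanishes on matrices of rank one. Hence
$$|m(w_N,w_N)|\le C\int_\Omega\big(|f||\nabla f|+f^2\big)dx\le C\|w\|_2\|w\|_X.$$

Next, (3.2) gives for smooth $a$
$$m(a,w_T)=\int_{\Gamma_{out}}N\cdot(w_T\cdot\nabla_\Gamma)a\,d\sigma.$$
This extends to Lipschitz $a$ by mollification, because the mollified fields converge in $H^1(\Omega)$ and their tangential gradients converge weakly* in $L^\infty(\partial\Omega)$. Take $a=h-(h\cdot N)N$ with $h$ smooth. Since $a\cdot N=0$ on $\Gamma_{out}$, the integrand equals $-a\cdot(w_T\cdot\nabla_\Gamma)N$. Letting $h\to w$ in $H^1(\Omega)^d$ and using the trace inequality, we obtain
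$$|m(w_T,w_T)|\le C\|w\|^2_{L^2(\partial\Omega)}\le C\|w\|_2\|w\|_X.\qquad\square$$

We now extend tangential boundary values by solenoidal fields supported in a thin layer, in the spirit of the constructions of Leray and Hopf. We use the following property of Bogovskii's operator $\mathcal B$ [11, Sect. III.3]. Let $D$ be a bounded Lipschitz domain, star-shaped with respect to a ball of radius $r$, and let $F\in H^1(D)^d$ have zero normal trace. Then $h=\mathcal B\operatorname{div}F$ belongs to $H^1_0(D)^d$ and
$$\operatorname{div}h=\operatorname{div}F,\qquad\|\nabla h\|_{L^2(D)}\le C_D\|\operatorname{div}F\|_{L^2(D)},\qquad\|h\|_{L^4(D)}\le C_D\|F\|_{L^4(D)}.\tag{3.3}$$
These estimates are scale invariant, and $C_D$ depends only on an upper bound for $\operatorname{diam}(D)/r$.

**Lemma 3.3.** *There is $\delta_0>0$ with the following property. If $0<\delta\le\delta_0$ and $a\in X$ satisfies $a\cdot n=0$ on $\partial\Omega$, there is a solenoidal $\varphi\in a+H^1_0(\Omega)^d$ such that*
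$$\|\varphi\|_X\le C\delta^{-1/2}\|a\|_X,\qquad\big\||v|\,|\varphi|\big\|_2\le C\delta^{1/2}\|v\|_X\|a\|_X\quad\forall v\in X.$$

*Proof.* Let $\Omega^r=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<r\}$. Integrating along vertical segments in the boundary charts gives $\int_{\Omega^r}|f|\le Cr\|f\|_{W^{1,1}(\Omega)}$. We take $f=|v|^2$ and $f=|v|^4$ and use $H^1\subset L^6$ to get
$$\|v\|_{L^2(\Omega^r)}\le Cr^{1/2}\|v\|_X,\qquad\|v\|_{L^4(\Omega^r)}\le Cr^{1/4}\|v\|_X\qquad\forall v\in X.\tag{3.4}$$

Let $\{x_j\}$ be a maximal $\delta$-separated subset of $\partial\Omega$. Choose Lipschitz functions $\chi_j$ supported in $B(x_j,2\delta)$, with $0\le\chi_j\le1$, $|\nabla\chi_j|\le C/\delta$ and $\sum_j\chi_j=1$ on $\partial\Omega$. In coordinates centered at $x_j$ in which $\Omega$ lies locally above the graph of a Lipschitz function $f_j$, set
$$D_j=\{|x'|<2\delta,\ f_j(x')<x_d<C_0\delta\}.$$
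Fix $C_0$ large in terms of the Lipschitz constants, and then $\delta_0$ small. Then $\Omega\cap B(x_j,2\delta)\subset D_j\subset\Omega\cap B(x_j,C\delta)$, and $D_j$ is star-shaped with respect to the ball of radius $\delta$ centered at $(0,(C_0-1)\delta)$. In particular, the $D_j$ have bounded overlap.

The field $\chi_ja$ has zero normal trace on $\partial D_j$. Let $\varphi_j=\chi_ja-\mathcal B\operatorname{div}(\chi_ja)$ in $D_j$, extended by zero to $\Omega$. By (3.3),
$$\|\nabla\varphi_j\|_2\le C\big(\|\nabla a\|_{L^2(D_j)}+\delta^{-1}\|a\|_{L^2(D_j)}\big),\qquad\|\varphi_j\|_4\le C\|a\|_{L^4(D_j)}.$$
The sum $\varphi=\sum_j\varphi_j$ is solenoidal, has the same trace as $a$, and vanishes outside $\Omega^{C\delta}$. Bounded overlap and (3.4) give $\|\varphi\|_X\le C\delta^{-1/2}\|a\|_X$ and $\|\varphi\|_4\le C\delta^{1/4}\|a\|_X$. The remaining inequality follows from Hölder's inequality on $\Omega^{C\delta}$ and (3.4). $\square$

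We can now prove the main estimate.

**Theorem 3.4.** *Assume (H). For every $\nu>0$ and $g\in\mathcal T_1$, every flow $v$ with datum $g$ satisfies*
$$\|v\|_X\le C\Big(\|g\|_{\mathcal T_1}+\|\nabla\times v\|_2+\frac1\nu\|\nabla\times v\|_2^2\Big),\tag{3.5}$$
*with $C$ independent of $\nu$, $g$ and $v$.*

*Proof.* Set $M=\|v\|_X$, $K=\|\nabla\times v\|_2\le\sqrt2M$ and $\gamma=\|g\|_{\mathcal T_1}$. Let $w$ be the orthogonal projection of $v$ on $X_0$. Then $\|w\|_X\le M$ and $\|v-w\|_X=\gamma\le M$.

*Step 1.* Replacing $v$ by $w$ in $m(v,v)-2m(v,w_T)$ changes this quantity by at most $C\gamma M$. Hence (3.1) and Lemma 3.2 give
$$M^2=K^2+m(v,v)\le K^2+2m(v,w_T)+C(\gamma+\|v\|_2)M.$$
Applying Lemma 3.1 with a fixed small $\varepsilon$, we find
$$M^2\le4|m(v,w_T)|+C(\gamma+K)M.\tag{3.6}$$

*Step 2.* Let $\varphi$ be given by Lemma 3.3 for $a=w_T$. Then $\varphi\in Z$, $\varphi\cdot n=0$ on all of $\partial\Omega$, and $m(v,\varphi)=m(v,w_T)$. Since $\int_\Omega\varphi\cdot\nabla|v|^2\,dx=0$,
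$$|c(v,v,\varphi)|=\Big|\int_\Omega\sum_{i,j}v_i(\partial_iv_j-\partial_jv_i)\varphi_j\,dx\Big|\le K\,\big\||v|\,|\varphi|\big\|_2.$$
By (2.3) and (3.1),
$$m(v,w_T)=-(\nabla\times v,\nabla\times\varphi)-\nu^{-1}c(v,v,\varphi).$$
Both terms on the right contain the vorticity as a factor, and Lemma 3.3 yields
$$|m(v,w_T)|\le CKM\big(\delta^{-1/2}+\nu^{-1}\delta^{1/2}M\big).$$

*Step 3.* Inserting this in (3.6), we obtain a constant $C_1$, depending only on the geometry, such that
$$M\le C_1\big(\gamma+K+K\delta^{-1/2}+\nu^{-1}K\delta^{1/2}M\big)\qquad\text{for }0<\delta\le\delta_0.$$
Choose $\delta^{-1/2}=\delta_0^{-1/2}+2C_1K/\nu$. The last term then contributes at most $M/2$, and (3.5) follows. $\square$

**Remark 3.5.** The equations are essential for (3.5). Suppose that $0\in\Gamma_{out}$ and that $\Omega$ coincides with $\{x_2<0\}$ near $0$. With a cutoff $\chi$ supported near $0$, let $f_k=k^{-1}\chi e^{kx_2}\cos kx_1$ and $w_k=(\partial_2f_k,-\partial_1f_k)$, adding a zero third component if $d=3$. Then $w_k\in Z$ and $\|\nabla\times w_k\|_2=O(k^{-1/2})$, while $\|w_k\|_X$ grows like $k^{1/2}$.

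For the tracking functional we shall use a more elementary, local bound.

**Proposition 3.6.** *Let $d=2$. There is $\varepsilon_0>0$, depending only on the geometry, such that for all $h\in L^2(\Omega)^2$ and $\gamma>0$ the flows with $\|g\|_{\mathcal T_1}\le\gamma$ and $\|v-h\|_2\le\varepsilon_0\nu$ form a bounded subset of $X$.*

*Proof.* Take a solenoidal $G\in X$ with $G|_{\Gamma_1}=g$ and $\|G\|_X\le C\gamma$. Testing (2.3) with $v-G$ and using (2.4) gives
$$\nu\|v\|_X\le C(\nu\gamma+\gamma^2)+2\|v\|_4^2.$$
Let $C_2$ be the constant in Ladyzhenskaya's inequality $\|f\|_4^2\le C_2\|f\|_2\|f\|_X$, and set $\varepsilon_0=1/(16C_2)$. Fix $\tilde h\in X$ with $\|h-\tilde h\|_2\le\varepsilon_0\nu$. Then
$$2\|v\|_4^2\le4\|\tilde h\|_4^2+4\|v-\tilde h\|_4^2\le4\|\tilde h\|_4^2+\frac\nu2\big(\|v\|_X+\|\tilde h\|_X\big).$$
The two inequalities together bound $\|v\|_X$. $\square$

## 4 Feasible pairs for large data

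If $v_{in}$ is small, there is a flow with $u=0$ by [21, Thm. 3.3], so $\mathcal F\ne\emptyset$ for every $\varrho$. We now show that smallness can be replaced by a condition on the position of the artificial outlet.

Let $\Sigma\subset\mathbb R^{d-1}$ be a bounded interval or a bounded simply connected Lipschitz domain, and write $\Sigma_s=\Sigma\times\{s\}$. We assume:

**(P)** *$\partial\Omega$ is connected, $\Sigma\times(0,2)\subset\Omega$, $\partial\Sigma\times(0,2)\subset\Gamma_w$ and $\Gamma_{out}=\Sigma_2$. The set $\overline\Sigma\times(0,\infty)$ does not meet the closure of $\Omega\setminus(\Sigma\times(0,2))$.*

The length 2 is only a normalization. For $L\ge2$ let $\Omega_L=\Omega\cup(\Sigma\times(0,L))$, with outlet $\Sigma_L$ and with the new lateral surface added to $\Gamma_w$. This domain satisfies (H).

**Theorem 4.1.** *Assume (P). Let $\nu>0$ and let $g\in\mathcal T_1$ satisfy $\int_{\Gamma_1}g\cdot n\,d\sigma=0$. There is $L_0$ such that, for every $L\ge L_0$, there exists a flow with datum $g$ in $\Omega_L$.*

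*In particular, for all $\nu>0$ and $v_{in}\in\mathcal T_{in}$ there are finite $L_0$ and $\varrho_0$ such that problem (2.6) in $\Omega_L$ has $\mathcal F\ne\emptyset$ whenever $L\ge L_0$ and $\varrho\ge\varrho_0$.*

*Proof.* The second assertion follows from the first by fixing a control whose flux is opposite to that of $v_{in}$. For the first, we truncate the energy flux at the outlet. A decay estimate of Saint-Venant type, as in [16, 18], then shows that the truncation is inactive. Spaces and forms refer to $\Omega_L$, and all constants are independent of $L$.

*Step 1.* We construct a solenoidal $G$, independent of $L$, which equals $g$ on $\Gamma_1$, vanishes on the rest of the boundary and in $\Sigma\times(1,L)$, and satisfies
$$\big\||G|\,|w|\big\|_2\le\frac\nu4\|\nabla w\|_2\qquad\forall w\in X_0.\tag{4.1}$$

Since the flux is zero, $g$ (extended by zero on the boundary) has a solenoidal $H^1$ lifting $G_0$ in $\Omega\setminus(\Sigma\times[1,2))$. Extend $G_0$ by zero to $P=\Sigma\times(1,2)$. As $\partial\Omega$ is connected, $G_0=\nabla\times A$ with $A\in H^2(\Omega)$, where $A$ is scalar if $d=2$ [12, Sect. I.3]. In the simply connected set $P$, the potential $A$ is a constant if $d=2$ and the gradient of a function in $H^3(P)$ if $d=3$. Subtracting this constant, or the gradient of an $H^3(\mathbb R^3)$ extension, we may assume that $A=0$ in $P$.

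Let $\chi_\varepsilon$ be Hopf's cutoff [12, Sect. IV.2]. It takes values in $[0,1]$, equals 1 near $\partial\Omega$, is supported in a layer whose width tends to zero with $\varepsilon$, and satisfies $|\nabla\chi_\varepsilon|\le\varepsilon/\operatorname{dist}(\cdot,\partial\Omega)$. Set $G=\nabla\times(\chi_\varepsilon A)$, extended by zero to $\Omega_L$. Since $A\in L^\infty$ and $\nabla A\in L^3$, the Hardy and Sobolev inequalities give $\||G||h|\|_2\le o(1)\|\nabla h\|_2$ as $\varepsilon\to0$, uniformly for $h\in H^1_0(\Omega)^d$. Apply this with $h=w$ in $\Omega\setminus P$ and $h=(2-x_d)w$ in $P$. The Poincaré inequality in $\Sigma$ gives (4.1) for small $\varepsilon$.

*Step 2.* Let $C_\Sigma$ be such that $\|w\|^2_{L^4(\Sigma_L)}\le C_\Sigma\|\nabla w\|^2_{L^2(\Sigma\times(L-1,L))}$ for $w\in X_0$. Set
$$\kappa=\frac{\nu}{2C_\Sigma},\qquad\theta(w)=\frac{\kappa}{\max\{\kappa,\|w\|_{L^2(\Sigma_L)}\}},$$
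so that
$$\frac{\theta(w)}2\int_{\Sigma_L}|w|^3d\sigma\le\frac\nu4\|\nabla w\|^2_{L^2(\Sigma\times(L-1,L))}.\tag{4.2}$$
We look for $w\in Z$ such that
$$e(G+w,\varphi)+c(G+w,G+w,\varphi)=\frac{1-\theta(w)}2\int_{\Sigma_L}w_d\,w\cdot\varphi\,d\sigma\qquad\forall\varphi\in Z.\tag{4.3}$$
Solving for the term $e(w,\varphi)$ puts (4.3) in the form $w=T(w)$. The map $T:Z\to Z$ is continuous and compact, by (2.5) and the compactness of the trace into $L^3(\Sigma_L)$.

If $w=\lambda T(w)$ with $0\le\lambda\le1$, testing with $w$ and integrating by parts gives
$$\nu\|\nabla w\|_2^2=\lambda\Big(-e(G,w)+c(G+w,w,G)-\frac{\theta(w)}2\int_{\Sigma_L}w_d|w|^2d\sigma\Big).$$
By (4.1) and (4.2),
$$\|\nabla w\|_2\le M_0:=2\|\nabla G\|_2+2\nu^{-1}\|G\|_4^2.$$
The Leray-Schauder theorem provides a solution of (4.3) satisfying this bound.

*Step 3.* Let $E_j=\|\nabla w\|^2_{L^2(\Sigma\times(j,L))}$ and $P_j=\Sigma\times(j,j+1)$, and fix an integer $1\le j\le L-2$. The flux of $w$ through each section of the pipe is zero. Hence there is $h\in H^1_0(P_j)^d$ with $\operatorname{div}h=w_d$ and $\|\nabla h\|_2^2\le C(E_j-E_{j+1})$. Define $\varphi\in Z$ by $\varphi=(x_d-j)w-h$ in $P_j$, $\varphi=w$ in $\Sigma\times(j+1,L)$, and $\varphi=0$ elsewhere.

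We insert $\varphi$ in (4.3). The field $G$ does not contribute, and
$$\int_{\Sigma\times(j+1,L)}(w\cdot\nabla)w\cdot w\,dx=\frac12\int_{\Sigma_L}w_d|w|^2d\sigma-\frac12\int_{\Sigma_{j+1}}w_d|w|^2d\sigma.$$
Estimating the integrals over $P_j$ and $\Sigma_{j+1}$ by the Sobolev and trace inequalities in $P_j$, we get
$$\nu E_{j+1}+\frac{\theta(w)}2\int_{\Sigma_L}w_d|w|^2d\sigma\le C\nu(E_j-E_{j+1})+C(E_j-E_{j+1})^{3/2}.$$
By (4.2), this gives $E_{j+1}\le C(1+M_0/\nu)(E_j-E_{j+1})$. Thus $E_{j+1}\le\vartheta E_j$, with $\vartheta\in(0,1)$ independent of $j$ and $L$. Iterating,
$$\|w\|^2_{L^2(\Sigma_L)}\le CE_{\lfloor L\rfloor-1}\le C\vartheta^{L-3}M_0^2.$$
For large $L$ the right side is at most $\kappa^2$. Then $\theta(w)=1$, and (4.3) says that $G+w$ is a flow. $\square$

## 5 Existence of an optimal control

A nonempty feasible set is necessary for (2.6) to have a solution. In the following cases it is also sufficient.

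**Theorem 5.1.** *Let $\nu>0$ and $v_{in}\in\mathcal T_{in}$ be such that $\mathcal F\ne\emptyset$. Assume that $\tau>0$ or $\varrho<\infty$.*

*(i) If $d\in\{2,3\}$, $\alpha>0$ and (H) holds, then (2.6) has a global minimizer for every $\beta\ge0$ and every $z_d$.*

*(ii) If $d=2$, $\alpha=0$ and $\beta>0$, then (2.6) has a global minimizer for every $z_d$ in an open dense subset of $L^2(\Omega)^2$.*

*(iii) In both cases, if $\beta>0$, there is exactly one global minimizer for every $z_d$ in a dense $G_\delta$ subset of $L^2(\Omega)^d$.*

*Proof.* By (2.3) and (2.5), $\mathcal F$ is weakly sequentially closed in $X\times\mathcal U$. The functional $J$ is convex and continuous, and the controls of any minimizing sequence $(v_k,u_k)$ are bounded. So a minimizer exists as soon as $\{v_k\}$ is bounded in $X$.

If $\alpha>0$, then $\|\nabla\times v_k\|_2$ is bounded. Theorem 3.4 then bounds $\|v_k\|_X$, which proves (i).

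For the other statements we combine Proposition 3.6 with a classical argument of nonconvex optimization [1, 3]. Let $\beta>0$, write $J_f$ for the cost with target $f$, and set
$$\Phi(f)=\frac12\|f\|_2^2-\frac1\beta\inf_{\mathcal F}J_f=\sup_{(v,u)\in\mathcal F}\Big\{(f,v)-\frac1\beta J_0(v,u)\Big\}.$$
The function $\Phi$ is finite, convex and lower semicontinuous on $L^2(\Omega)^d$, hence continuous. By Asplund's theorem [1], a continuous convex function on a Hilbert space is Fréchet differentiable on a dense $G_\delta$ set. Let $\mathcal D$ be this set for $\Phi$.

Fix $f_0\in\mathcal D$ and $\varepsilon>0$, and put $h=\nabla\Phi(f_0)$. There is $r>0$ such that
$$|\Phi(f_0+a)-\Phi(f_0)-(h,a)|\le\frac\varepsilon4\|a\|_2\qquad\text{for }\|a\|_2\le2r.$$
Suppose that $\|f-f_0\|_2<r$ and that $(v,u)\in\mathcal F$ satisfies $J_f(v,u)\le\inf_{\mathcal F}J_f+\beta\varepsilon r/4$. For $\|a\|_2=r$, the definition of $\Phi$ gives
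$$(a,v)\le\Phi(f+a)-\Phi(f)+\frac{\varepsilon r}4\le(a,h)+\varepsilon r.$$
Therefore
$$\|v-h\|_2\le\varepsilon.\tag{5.1}$$

If $d=2$, take $\varepsilon=\varepsilon_0\nu$. By (5.1) and Proposition 3.6, every minimizing sequence for $J_f$ is bounded. Hence a minimizer exists for all targets in a neighborhood of each point of $\mathcal D$, which is (ii).

Finally, take $f=f_0$ and let $\varepsilon\to0$ in (5.1). Every minimizer has $v=h$, and its control is the trace of $v$ on $\Gamma_c$. This proves (iii). $\square$

## 6 Smoothness of the solution set

For large data a control-to-state map need not exist, so we study the set of all state-control pairs. Hypothesis (H) is not needed for this. We first prove a unique continuation property with $H^1$ coefficients, starting from a known Carleman estimate.

**Lemma 6.1** (Dehman, Ervedoza, Thabouti). *Let $r>0$ and $E(x)=e^{\lambda|x|^{-2}}$. There are $C$ and $\lambda_0\ge 1$, depending only on $r$, with the following property. Let $f\in H^1$, $f_1\in L^{6/5}$ and $f_2,F\in L^2$ have compact support in $\{r/2<|x|<2r\}\subset\mathbb R^3$, and let $\Delta f=f_1+f_2+\operatorname{div}F$. Then, for $\lambda\ge\lambda_0$,*
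$$\lambda^{3/2}\|Ef\|_2+\lambda^{1/2}\|E\nabla f\|_2\le C\big(\lambda^{7/12}\|Ef_1\|_{6/5}+\|Ef_2\|_2+\lambda\|EF\|_2\big),\tag{6.1}$$
$$\lambda^{11/12}\|Ef\|_6\le C\big(\lambda^{11/12}\|Ef_1\|_{6/5}+\|Ef_2\|_2+\lambda\|EF\|_2\big).\tag{6.2}$$

This is [6, Thm. 1.1], restated in [5, Thm. 2.2], for the domain $B(0,2r)$ and the observation set $B(0,r/2)$. The weight is a smooth function $\Psi$ equal to $|x|^{-2}-(2r)^{-2}$ for $|x|\ge r/4$. The theorem requires $\Psi=0$ and $\partial_n\Psi<0$ on the boundary, and the subellipticity condition outside $B(0,r/4)$. The latter holds because there $\nabla\Psi\ne0$ and
$$\Psi''(\nabla\Psi,\nabla\Psi)+\Psi''(\xi,\xi)=4|x|^{-4}|\nabla\Psi|^2\qquad\text{if }\xi\perp\nabla\Psi,\ |\xi|=|\nabla\Psi|.$$
When $f_1=0$, interpolation between (6.1) and (6.2) gives
$$\lambda^{29/24}\|Ef\|_3\le C\big(\|Ef_2\|_2+\lambda\|EF\|_2\big).\tag{6.3}$$

**Lemma 6.2.** *Let $D\subset\mathbb R^d$, $d=2,3$, be open and connected. Let $v,z\in H^1(D)^d$ and $q\in L^2(D)$ satisfy*
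$$-\nu\Delta z-(v\cdot\nabla)z+\sum_jz_j\nabla v_j+\nabla q=0,\qquad\operatorname{div}z=0\qquad\text{in }D.\tag{6.4}$$
*If $z$ vanishes on a nonempty open set, then $z=0$ in $D$.*

*Proof.* Adding a dummy variable and zero third components, we may assume $d=3$. Dividing $v$ and $q$ by $\nu$, we may assume $\nu=1$.

*Step 1.* Let $\zeta=\nabla\times z$ and $H=\sum_jv_j(\partial_jz+\nabla z_j)$. Since $\sum_jz_j\nabla v_j=\nabla(v\cdot z)-\sum_jv_j\nabla z_j$, we have
$$\Delta\zeta=-\nabla\times H,\qquad\Delta z=-\nabla\times\zeta.$$
As $H\in L^{3/2}_{loc}$, interior elliptic regularity gives $z\in W^{2,3/2}_{loc}\subset W^{1,3}_{loc}$. Then $H\in L^2_{loc}$, and so $z\in H^2_{loc}$. Expanding the curl of $H$, we obtain
$$\Delta\zeta=-\sum_j\partial_j(v_j\zeta)+h,\qquad|h|\le C|\nabla v||\nabla z|.$$

*Step 2.* Suppose that $z\not\equiv0$. By connectedness there is an open ball, with closure in $D$, on which $z=0$ and whose boundary contains a point $x_*\in\operatorname{supp}z$. Passing to a smaller ball tangent at $x_*$ and translating, we may assume that
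$$\overline{B(0,r)}\cap\operatorname{supp}z=\{x_*\},\qquad|x_*|=r.$$
Let $B'\Subset D$ be a ball centered at $x_*$, of radius less than $r/2$, to be chosen below. Take $\chi\in C_c^\infty(B')$ equal to 1 near $x_*$. On the compact set $\mathcal K=\operatorname{supp}\nabla\chi\cap\operatorname{supp}z$ we have $|x|^{-2}\le r^{-2}-2\eta$ for some $\eta>0$. By Step 1,
$$\Delta(\chi\zeta)=-\sum_j\partial_j(v_j\chi\zeta)+\chi h+R_0,\qquad\Delta(\chi\partial_kz)=-\nabla\times\partial_k(\chi\zeta)+R_k,\tag{6.5}$$
where $R_0,\dots,R_3\in L^2$ are supported in $\mathcal K$. Hence
$$\mathcal R:=\sum_{k=0}^3\|ER_k\|_2=O\big(e^{\lambda(r^{-2}-2\eta)}\big)\qquad\text{as }\lambda\to\infty.$$

*Step 3.* Set
$$A_1=\lambda^{3/2}\|E\chi\zeta\|_2+\lambda^{1/2}\|E\nabla(\chi\zeta)\|_2,\qquad A_2=\|E\chi\nabla z\|_3.$$
The constants $C$ below depend only on $r$. By the Gagliardo-Nirenberg inequality,
$$\|E\chi\zeta\|_3\le C\|E\chi\zeta\|_2^{1/2}\|\nabla(E\chi\zeta)\|_2^{1/2}\le C\lambda^{-1}A_1.$$
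We apply (6.1) to the first equation in (6.5) and (6.3) to the second. With Hölder's inequality, this gives
$$A_1\le C\big(\|v\|_{L^6(B')}A_1+\lambda^{7/12}\|\nabla v\|_2A_2+\mathcal R\big),\qquad\lambda^{29/24}A_2\le C\big(\lambda^{1/2}A_1+\mathcal R\big).$$
Since $\frac7{12}+\frac12-\frac{29}{24}=-\frac18$, it follows that
$$A_1\le C\big(\|v\|_{L^6(B')}+\lambda^{-1/8}\|\nabla v\|_2\big)A_1+C(1+\|\nabla v\|_2)\mathcal R.$$
Choose $B'$ so small that $C\|v\|_{L^6(B')}\le1/4$. For large $\lambda$ the first term on the right is absorbed, so both $A_1$ and $A_2$ are $O(e^{\lambda(r^{-2}-2\eta)})$.

On a small ball around $x_*$ we have $\chi=1$ and $E\ge e^{\lambda(r^{-2}-\eta)}$. Letting $\lambda\to\infty$ shows that $\nabla z=0$ on this ball. The ball meets $B(0,r)$, so $z=0$ on it. This contradicts $x_*\in\operatorname{supp}z$. $\square$

Define $\mathcal G:V\times\mathcal U\to V^*$ by letting $\langle\mathcal G(y,u),(\varphi,\phi,\ell)\rangle$ be the sum of the left sides of (2.2), with $g=v_{in}+u$. It is a continuous polynomial map of degree two. Let $\mathcal M=\{(y,u):\mathcal G(y,u)=0\}$.

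**Theorem 6.3.** *For all $\nu>0$ and $v_{in}\in\mathcal T_{in}$, the derivative $\mathcal G'(y,u):V\times\mathcal U\to V^*$ is onto at every point of $\mathcal M$. Hence $\mathcal M$, if nonempty, is a smooth submanifold of $V\times\mathcal U$, with tangent spaces $\ker\mathcal G'(y,u)$.*

*Proof.* By (2.4), $\mathcal G'_y(y,u)$ is a compact perturbation of $S$, so it is Fredholm of index zero. The range of $\mathcal G'(y,u)$ contains a closed subspace of finite codimension and is therefore closed. It remains to show that any $(z,q,s)\in V$ annihilating this range is zero. For such a triple, $z\in Z$, $\langle s,k\rangle_{\Gamma_1}=0$ for all $k\in\mathcal U$, and
$$e(\psi,z)+c(v,\psi,z)+c(\psi,v,z)+b(\psi,q)+\langle s,\psi\rangle_{\Gamma_1}=0\qquad\forall\psi\in X.\tag{6.6}$$

Take a ball $B$ centered on $\Gamma_c$ with $B\cap\partial\Omega\subset\Gamma_c$, and let $D=\Omega\cup B$. Extend $z$ and $q$ by zero to $D$, and extend $v$ to any field in $H^1(D)^d$. Then $z\in H^1(D)^d$ is solenoidal.

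If $\psi\in C_c^\infty(D)^d$, then $\psi|_\Omega\in X$ and its trace belongs to $\mathcal U$, so the last term in (6.6) vanishes. Moreover, $c(v,\psi,z)=-c(v,z,\psi)$, because $\operatorname{div}v=0$ in $\Omega$ and $\psi\cdot z=0$ on $\partial\Omega$. Thus (6.4) holds in $D$.

Since $z$ vanishes on $B\setminus\overline\Omega$, Lemma 6.2 gives $z=0$. Then $q$ is constant in $D$, hence zero. Finally, (6.6) gives $s=0$. $\square$

As a consequence, when the data vary, the vorticity problem can cease to be solvable only through blow-up of the minimal cost.

**Corollary 6.4.** *Assume (H), $\alpha>0$, $\tau>0$ and $\varrho=\infty$. With the convention $\inf\emptyset=\infty$, the function $(\nu,v_{in})\mapsto\inf_{\mathcal F}J$ is continuous from $(0,\infty)\times\mathcal T_{in}$ to $[0,\infty]$. Problem (2.6) is solvable exactly on the open set where this function is finite.*

*Proof.* By Theorem 6.3 and the implicit function theorem, every feasible pair can be continued continuously to nearby data. This gives upper semicontinuity. If the data converge and the minimal costs stay bounded, the corresponding minimizers are bounded by Theorem 3.4. A weak limit is feasible for the limiting data, which gives lower semicontinuity. The last statement follows from Theorem 5.1(i). $\square$

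## 7 First order optimality conditions

We call a radius $\varrho\in(0,\infty)$ *exceptional* if there is $(y,u)\in\mathcal M$ with $\|u\|_{\mathcal U}=\varrho$ such that $(u,k)_{\mathcal U}=0$ for all $(\tilde y,k)\in\ker\mathcal G'(y,u)$. This notion depends on the geometry, $\nu$ and $v_{in}$, but not on the cost. The next proof follows the Morse-Sard theory for analytic functionals of [8].

**Lemma 7.1.** *There are at most countably many exceptional radii.*

*Proof.* On the separable Hilbert space $W=V\times\mathcal U\times V$, consider the polynomial
$$\Lambda(y,u,p)=\tfrac12\|u\|_{\mathcal U}^2-\langle\mathcal G(y,u),p\rangle.$$
If $(y,u)$ is as in the definition above, the surjectivity of $\mathcal G'(y,u)$ provides $p$ such that $(y,u,p)$ is a critical point of $\Lambda$, with critical value $\varrho^2/2$. It therefore suffices to show that $\Lambda$ has at most countably many critical values.

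Let $\xi$ be a critical point. The Hessian of $\frac12\|u\|^2_{\mathcal U}-\langle Sy,p\rangle$ is an isomorphism. The remaining terms of $\Lambda''(\xi)$ are compact, by (2.4) and the compactness of $\mathcal U\subset\mathcal T_1$. Hence the self-adjoint operator $\Lambda''(\xi)$ has a finite-dimensional kernel $W_0$ and is invertible on $W_0^\perp$.

By the analytic implicit function theorem, the points near $\xi$ at which $\nabla\Lambda\in W_0$ have the form $\xi+h+a(h)$, where $h\in W_0$ is small and $a$ is analytic with values in $W_0^\perp$. Critical points of $\Lambda$ near $\xi$ thus give critical points of the real analytic function $\Lambda_0(h)=\Lambda(\xi+h+a(h))$.

The Łojasiewicz inequality [20] states that $|\Lambda_0(h)-\Lambda_0(0)|^\vartheta\le C|\nabla\Lambda_0(h)|$ near $0$, for some $\vartheta\in(0,1)$. So all critical points of $\Lambda$ in a neighborhood of $\xi$ have the same value. By separability, countably many such neighborhoods cover the critical set. $\square$

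**Theorem 7.2.** *Let $d\in\{2,3\}$, $\nu>0$, $v_{in}\in\mathcal T_{in}$, $\alpha,\beta,\tau\ge0$ and $z_d\in L^2(\Omega)^d$. Let $(\hat v,\hat u)$ be a local minimizer of (2.6) in the topology of $X\times\mathcal U$, with state $\hat y=(\hat v,\hat\pi,\hat t)$. Assume one of the following:*

*(a) $\|\hat u\|_{\mathcal U}<\varrho$, which is automatic if $\varrho=\infty$;*

*(b) $\varrho$ is not exceptional;*

*(c) $\mathcal G'_y(\hat y,\hat u)$ is injective.*

*Then there is a unique $(\hat z,\hat q,\hat s)\in V$ that satisfies*

- *the adjoint problem: for all $(\psi,\phi,\ell)\in V$,*
$$\begin{cases}e(\psi,\hat z)+c(\hat v,\psi,\hat z)+c(\psi,\hat v,\hat z)+b(\psi,\hat q)+\langle\hat s,\psi\rangle_{\Gamma_1}=\alpha(\nabla\times\hat v,\nabla\times\psi)+\beta(\hat v-z_d,\psi),\\ b(\hat z,\phi)=0,\\ \langle\ell,\hat z\rangle_{\Gamma_1}=0;\end{cases}\tag{7.1}$$
- *the variational inequality:*
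$$\tau(\hat u,k-\hat u)_{\mathcal U}+\langle\hat s,k-\hat u\rangle_{\Gamma_1}\ge0\qquad\forall k\in\mathcal U_{ad}.\tag{7.2}$$

*Proof.* By the form of the normal cone to a ball, (7.2) holds if and only if there is $\mu\ge0$, with $\mu=0$ when $\|\hat u\|_{\mathcal U}<\varrho$, such that
$$(\tau+\mu)(\hat u,k)_{\mathcal U}+\langle\hat s,k\rangle_{\Gamma_1}=0\qquad\forall k\in\mathcal U.\tag{7.3}$$
Equations (7.1) and (7.3) say precisely that $(\hat y,\hat u)$ is a stationary point of the Lagrangian
$$J(v,u)+\frac\mu2\|u\|^2_{\mathcal U}-\langle\mathcal G(y,u),(\hat z,\hat q,\hat s)\rangle.$$

If $\|\hat u\|_{\mathcal U}<\varrho$, then $(\hat y,\hat u)$ is a local minimizer of $J$ on $\mathcal M$. The derivative of the constraint is onto by Theorem 6.3, so the Lagrange multiplier theorem gives a unique multiplier.

Now let $\|\hat u\|_{\mathcal U}=\varrho$. There is $(\tilde y,k)\in\ker\mathcal G'(\hat y,\hat u)$ with $(\hat u,k)_{\mathcal U}<0$. Under (b) this follows from the definition of an exceptional radius. Under (c) the Fredholm operator $\mathcal G'_y$ is invertible, and we can take $k=-\hat u$.

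Hence the derivative of $(y,u)\mapsto(\mathcal G(y,u),\frac12\|u\|^2_{\mathcal U})$ at $(\hat y,\hat u)$ is onto $V^*\times\mathbb R$. The Lagrange multiplier theorem gives unique $(\hat z,\hat q,\hat s)\in V$ and $\mu\in\mathbb R$ satisfying (7.1) and (7.3).

To find the sign of $\mu$, take a curve in $\mathcal M$ through $(\hat y,\hat u)$ with tangent $(\tilde y,k)$. It is feasible for small positive values of its parameter, so the derivative of $J$ along it is nonnegative. This derivative equals $-\mu(\hat u,k)_{\mathcal U}$, whence $\mu\ge0$. $\square$

**Remark 7.3.** In the small data setting of [21] the linearized problem is coercive, so [21, Thm. 7.1] falls under case (c). In cases (a) and (b) the adjoint problem alone may have several solutions, and (7.2) selects one of them.

Combining Theorems 4.1, 5.1 and 7.2 gives a statement with no assumption of smallness, feasibility or nondegeneracy.

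**Corollary 7.4.** *Assume (P), with $d=2$ or $3$. For every $\nu>0$ and $v_{in}\in\mathcal T_{in}$ there is $L_0$ such that the following holds in $\Omega_L$ for all $L\ge L_0$. If $\alpha>0$, $\tau>0$ and $\beta\ge0$, then $J$ attains its minimum over all controls in $H^1_0(\Gamma_c)^d$ and all corresponding weak solutions of (2.1). Each minimizer has a unique multiplier satisfying (7.1) and (7.3) with $\mu=0$.*

## Conclusions

On an outlet with Lipschitz normal, the tangential part of the do-nothing condition allows the vorticity of a steady flow, together with its Dirichlet datum, to control the full gradient. This replaces the missing energy estimate in the vorticity minimization problem. Unique continuation from the control boundary replaces the invertibility of the linearized state problem in the derivation of the optimality system.

Three questions are not settled here. We do not prove feasibility for arbitrary inflow data in an arbitrary fixed domain. For pure $L^2$ tracking, we do not prove existence of a global minimizer in three dimensions, nor for every target in two; adding any positive multiple of the vorticity term gives existence in both cases, under the hypotheses of Theorem 5.1(i). Finally, we do not know whether exceptional radii actually occur.
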